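# Capacity and parity constraints formulate undirected capacitated arc routing with load transfers

Claude

*Autonomous unpublished manuscript*

## Abstract

Belenguer and Benavent bound the Capacitated Arc Routing Problem (CARP) by a relaxation with one aggregated variable per edge. Some of its integer solutions are not CARP solutions. We ask which routing problem they do solve.

Assume an undirected graph, one depot, an unlimited fleet, and no edge demand above the vehicle capacity. We prove that the relaxation, with even degrees imposed, is an exact formulation of the CARP in which vehicles may wait and may leave load at nodes for later collection. A solution with $K$ routes needs at most $K(K-1)$ such transfers, whatever the size of the graph, and this bound is attained for every $K$. If the capacity is multiplied by $1+\varepsilon$, $0<\varepsilon\le1$, then $O(K/\varepsilon)$ transfers suffice. For small $\varepsilon$ and large $K$, the order $\min\{K^2,K/\varepsilon\}$ is best possible, even for solutions satisfying all the Disjoint Paths inequalities.

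## Scope and Purpose

Aggregated routing models record how often each street is traversed, but not by which vehicle or when. Their solutions can appear to use material before any vehicle has brought it. We show that, on two-way streets with one depot, this can always be avoided if the solution has even degrees and vehicles may leave material for each other. The gap between that model and the CARP is therefore exactly the saving that transfers would produce.

*Keywords:* Arc routing; Aggregated variables; Transshipment; Splitting off

## 1. Introduction

In the CARP, vehicles of capacity $C$ based at a depot must service the demands on the edges of an undirected graph at least cost. Belenguer and Benavent [1] obtained strong lower bounds from a relaxation, called (IP), whose variables only count traversals made without service. Its constraints are also used in later exact algorithms [2,3]. An integer solution of (IP) need not decompose into feasible routes, and the Disjoint Paths inequalities of [1] were designed to cut off some of these solutions.

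The same difficulty arises in split delivery routing [4]. There, Ozbaygin et al. [5] observe that aggregation lets vehicles exchange load, and they show how to exclude such solutions. A conserved flow of goods does not, however, guarantee that the exchanges can be carried out in any order. For bicycle rebalancing with one vehicle and temporary storage, Chemla et al. [6] show that it is NP-complete to decide whether a solution of the aggregated relaxation comes from a feasible route. Kerivin et al. [7] formulate pickup and delivery with reloads on a space–time graph. The cost saved by temporary storage has been bounded for the $k$-delivery travelling salesman problem [8,9].

We show that for the undirected CARP no time variables or vehicle indices are needed. Every connected solution of (IP) with even degrees can be carried out, starting with no stock outside the depot. If it has $K$ routes, at most $K(K-1)$ transfers are used, and this number is exact in the worst case. We know of no earlier proof that these solutions can be carried out, and of no earlier bound on the transfers that is independent of the graph.

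Several of our tools are borrowed. The load variables are a centred form of the two-commodity flows of Baldacci et al. [10]; see [11] for aggregated flows in arc routing. Splitting off is due to Lovász [12]. Moving flow around a cycle until the graph simplifies follows Dinitz et al. [13] and Chen et al. [14]. The release of constraints in Section 5.2 is in the spirit of Beck and Fiala [15]. The new ingredient is a layered structure that appears when the splitting stops, and which gives both the count and the schedule.

Section 2 defines the model. Section 3 derives the layered structure, and Section 4 builds the routes from it. Section 5 studies the number of transfers.

## 2. Aggregated variables and load transfers

Let $G=(V,E)$ be a connected undirected graph with depot $1$, costs $c_e\ge0$ and demands $0\le d_e\le C$. The set $R\neq\emptyset$ of *required* edges consists of those with positive demand. For $S\subseteq V\setminus\{1\}$, let $\delta(S)$ be its edge cutset, let $\delta_R(S)=\delta(S)\cap R$, and let $D(S)$ be the total demand of the edges with at least one endpoint in $S$.

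The variable $z_e$ counts the traversals of $e$ without service, called *deadheading*. Problem (IP) minimizes $\sum_e c_ez_e$ over non-negative integer vectors satisfying the *Capacity constraints*

$$z(\delta(S))\ge 2\lceil D(S)/C\rceil-|\delta_R(S)|,\qquad S\subseteq V\setminus\{1\},\tag{1}$$

and the *Odd Edge Cutset constraints* $z(\delta(S))\ge1$ for $|\delta_R(S)|$ odd.

The graph $H=H(z)$ contains the required edges and $z_e$ copies, of zero demand, of each edge $e$. We write $\delta^H(S)$ for its cutsets. We call $z$ *even* if all degrees in $H$ are even, and *Eulerian* if, in addition, all edges of $H$ lie in the component of the depot. The degree of the depot is then denoted by $2K$. For even $z$, the Odd Edge Cutset constraints hold automatically, and (1) is equivalent to

$$D(S)\le \tfrac C2\,|\delta^H(S)|,\qquad S\subseteq V\setminus\{1\}.\tag{2}$$

We regard service as the spreading of a single material, as in winter gritting. A *route* is a closed walk that meets the depot only at its start and finish, and each route has its own vehicle. Servicing $e$ consumes $d_e$ units of the load. A *transfer* consists of two operations at the same node other than the depot: some quantity is unloaded, and the same quantity is loaded, by the same vehicle or another.

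A *plan* for $H$ consists of routes, initial loads and transfers such that:

- every edge of $H$ is traversed exactly once;
- every load stays between $0$ and the capacity, which is $C$ unless stated otherwise;
- all operations can be arranged in one sequence that respects the order along each route and puts each unloading before the corresponding loading.

The last condition says that the plan can be carried out, with no initial stock outside the depot, if vehicles may wait. A plan has exactly $K$ routes, and a plan without transfers is a CARP solution. The *CARP with transfers* asks for a cheapest $z$ such that $H(z)$ has a plan.

Conservation of flow does not imply the last condition.

**Example 1:** Let $C=2$ and consider the following arcs.

| Arcs | Demand | Load at the start |
|---|---|---|
| $(1,3),(1,4),(3,5),(4,5)$ | 1 | 2 |
| $(5,2)$ | 2 | 2 |
| $(1,2)$ | 0 | 2 |
| $(2,3),(2,4)$ | 0 | 1 |
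| $(3,1),(4,1),(5,1)$ | 0 | 0 |

Vehicles and material are conserved at nodes $2,\dots,5$, yet no plan follows these directions. Before $(5,2)$ is traversed, only one vehicle can reach node 2. Hence one of $(2,3)$ and $(2,4)$, say the latter, is still unused. Node 4 then receives at most one unit, so no material reaches node 5 along $(4,5)$. At most one unit reaches it along $(3,5)$, and $(5,2)$ cannot be serviced.

The main theorem is therefore false for one-way streets, and its proof must choose the directions of travel. □

We now describe loads without reference to directions. Every edge, even a loop, has two *ends*. A vector $x$ indexed by the ends is *balanced* if

$$x(h)+x(h')=d_e\quad\text{for every edge $e$ with ends }h,h',\qquad \sum_{h\text{ at }v}x(h)=0\quad\text{for every }v\ne1.\tag{3}$$

It is *$U$-bounded* if it is balanced and $x(h)\le U$ for all $h$. Since $d_e\ge0$, this implies $|x(h)|\le U$. For vehicles of capacity $2U$, the interpretation is that

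$$\text{a traversal from $h$ to $h'$ starts with load } U+x(h)\text{ and finishes with load }U-x(h').\tag{4}$$

Every plan with capacity $2U$ defines a $U$-bounded vector through (4). Indeed, at each node other than the depot, as many vehicles leave as arrive, and the transfers cancel.

Adding the equations (3) gives, for every balanced $x$,

$$D(S)=\sum_{e\in\delta^H(S)}x(h_e),\quad\text{where $h_e$ is the end of $e$ outside }S.\tag{5}$$

**Lemma 2.1.** *An Eulerian $z$ satisfies (1) if and only if $H(z)$ has a $C/2$-bounded vector. For integer $C$ and demands, the vector can be chosen with entries in $C/2+\mathbb Z$.*

**Proof.** If such a vector exists, (5) gives (2).

Conversely, orient $H$ along an Euler tour. Subdivide each edge $e$ by a node of demand $d_e$, and give every arc capacity $C$. Let $X$ be a node set that excludes the depot, and let $S=X\cap V$. The capacity entering $X$ is $C/2$ times the number of arcs in its cutset.

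Consider the demand of $X$ minus this capacity. An edge $e$ of $H$ contributes at most $d_e$ if both its endpoints are in $S$, at most $d_e-C/2$ if one is, and at most $\max\{0,d_e-C\}=0$ if neither is. By (2), the total is non-positive.

By the max-flow min-cut theorem, a flow from the depot meets all the demands, and it can be chosen integral for integer data. Read its values as loads and define $x$ by (4). □

## 3. Reduction of the solution graph

### 3.1. Crossings and ties

A *network* is a graph with demands, possibly with loops and parallel edges, in which the depot has degree $2K$ and all other nodes have degree four. These other nodes are called *crossings*.

Let $z$ be Eulerian and let $x$ be a $U$-bounded vector on $H$. We first turn $H$ into a network, ignoring isolated nodes.

At a node $v\ne1$ of degree two, merge the two edges and add their demands.

At a node $v\neq1$ of degree at least six, choose distinct ends $h,k$ with $x(h)\ge0\ge x(k)$. Then choose a third end $l$ with $x(l)(x(h)+x(k))\le0$. Both choices are possible by (3), and $s=x(h)+x(k)+x(l)$ satisfies $|s|\le U$. Move these three ends to a new node, and join it to $v$ by an auxiliary edge of zero demand. Give this edge the value $-s$ at the new node and $s$ at $v$, and repeat while necessary.

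The vector remains $U$-bounded. For integer data, entries in $C/2+\mathbb Z$ remain in that set.

A crossing is *tied* if the values of two of its ends sum to zero. The other two then also sum to zero. To *split off* a tied crossing, remove it and join the ends of each pair, adding the demands of the merged edges. This may produce a closed trail with no node left on it. Such a trail has zero demand by (3), and we discard it. The remaining entries of $x$ are still balanced.

A *reduction* of $H$ is a network obtained by these operations. The balanced vector may be changed between one splitting and the next.

**Lemma 3.1.** *A plan for a reduction of $H$ gives a plan for $H$ with the same capacity and the same number of transfers.*

**Proof.** Expand the merged edges. The load is non-increasing along each of them, so it stays within its bounds. By connectivity, the discarded trails can be inserted into the routes one after another at shared nodes, and they change no load. Finally, contract the auxiliary edges. □

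**Lemma 3.2.** *Let $x$ be a balanced vector on a network. At an untied crossing, exactly one end has maximum absolute value.*

**Proof.** Suppose that two ends attain the maximum. If their values are opposite, they form a tie. If both equal $a$, the other two sum to $-2a$. Both must then equal $-a$, which again gives a tie. □

We call this end *dominant*, and we call the crossing *positive* or *negative* according to its sign. If $x$ varies continuously and the crossing stays untied, neither its dominant end nor its sign can change. At a positive crossing, the dominant end has a positive sum with each other end. Hence any two non-dominant ends have a negative sum.

An end is *critical* if it is at the depot or is the dominant end of a positive crossing.

**Lemma 3.3.** *A balanced vector without ties attains its maximum at a critical end.*

**Proof.** Let the maximum $M$ be attained at an end $h$ of a crossing. The vector is $M$-bounded, so every entry has absolute value at most $M$. Hence $h$ is dominant and positive. □

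### 3.2. Layers

Let $x$ have no ties. Detach every critical end from its node, making it a new node of degree one, and delete the depot. Positive crossings now have degree three, and negative crossings have degree four. The components of this graph are the *layers*.

We call $x$ *layered* if every layer is a tree and the layers can be numbered $L_1,\dots,L_m$ so that the dominant end of each positive crossing lies in a later layer than the crossing itself.

**Theorem 3.4.** *If $z$ is Eulerian and $H(z)$ has a $U$-bounded vector, then some reduction has a layered $U$-bounded vector. It can be reached by further splitting from any reduction that has a $U$-bounded vector. A network with a layered vector has at most $K(K-1)$ crossings.*

**Proof.** Split off all tied crossings, and suppose that $x$ is not layered. We claim that the network has an oriented cycle $Z$, avoiding the depot, on which every critical end is the initial end of its edge.

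If some layer contains a cycle, that cycle has no critical end and serves as $Z$. Otherwise the required numbering does not exist. There is then a cyclic sequence of distinct layers, possibly just one, each containing a positive crossing whose dominant end is a leaf of the next. In each of these layers, take the path from that leaf to that crossing. These paths form $Z$.

Define $x_t$ by subtracting $t$ at the initial end and adding $t$ at the final end of every edge of $Z$. This vector is balanced. Until a tie appears, the critical ends stay the same and their values do not increase. By Lemma 3.3, $x_t$ stays $U$-bounded. Since some entry grows linearly, a first tie appears at a finite value of $t$, and there $x_t$ is $U$-bounded by continuity.

Split off the tied crossings and repeat. Each round removes a crossing, so the process ends with a layered vector.

Now let $x$ be layered, and let $L_i$ contain $p_i$ positive and $q_i$ negative crossings. Being a tree, it has $p_i+2q_i+2$ leaves. Each leaf was detached from the depot or from a crossing of an earlier layer.

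Let $2K_i$ be the number of leaves of $L_{i+1},\dots,L_m$ that were detached from the depot or from crossings of $L_1,\dots,L_i$. Then $K_0=K$, $K_m=0$, $p_i\le 2K_i$, and

$$2K_i=2K_{i-1}-(p_i+2q_i+2)+p_i .$$

Thus $K_{i-1}-K_i=q_i+1\ge1$, and

$$\begin{aligned}p_i+q_i&\le K_{i-1}+K_i-1\\&\le(K_{i-1}-K_i)(K_{i-1}+K_i-1)\\&=K_{i-1}(K_{i-1}-1)-K_i(K_i-1).\end{aligned}$$

Summing over $i$ gives the bound. □

## 4. An algorithm that builds the routes

Suppose that a network has been decomposed into routes, with loads given by (4). A vehicle passing through a crossing by the ends $h$ and $k$ must change its load by $x(h)+x(k)$, whichever way it travels. The two passages through an untied crossing have opposite changes. One *unloads* and the other *loads*, and together they form one transfer. It remains to choose the routes so that the unloading passage can always come first.

**Theorem 4.1.** *A network with $n$ crossings and a layered $U$-bounded vector has a plan with capacity $2U$ and $n$ transfers.*

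**Proof.** List the crossings layer by layer. Within a layer, repeatedly choose a crossing that has at most one unlisted crossing as a neighbour in the layer. This is possible because the layer is a tree.

Call an edge at a crossing *backward* if it leads to the depot or to an earlier crossing. The leaves of a layer were detached from the depot or from earlier layers. Hence each crossing has at least one of the following properties:

(A) it has three backward edges;

(B) it is positive, and two of its non-dominant ends belong to backward edges.

For every network with a tie-free balanced vector and such a list, we prove the following statement by induction on $n$.

*Given any linear order $\prec$ of the ends at the depot, there are routes that partition the edges, and a linear order of the depot ends and passages that extends $\prec$, increases along each route, and puts the unloading passage first at every crossing.*

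If $n=0$, all edges are loops at the depot. Traverse each one from its earlier end to its later end.

Otherwise, let $v$ be the first crossing. Its backward edges lead to the depot. In both cases below we delete $v$ and some of these edges, and attach the remaining ends of $v$ to the depot. The later crossings keep property (A) or (B), so the induction hypothesis applies.

*Case (A).* Let $e_1,e_2,e_3$ be backward edges of $v$, with depot ends $k_1\prec k_2\prec k_3$. Let $h$ be the fourth end at $v$. Delete $v,e_1,e_2,e_3$, and attach $h$ to the depot, giving it the position of $k_2$ in the order. Apply the induction hypothesis.

Some route starts or finishes at $h$. Extend it through $v$ along $e_2$. Add a new route that leaves the depot by $e_1$ and returns by $e_3$.

In the order, replace $h$ by a block containing $k_2$ and the two passages through $v$, with the unloading passage before the loading one. Put $k_2$ first in the block if the route started at $h$, and last otherwise. Finally, insert $k_1$ before the block and $k_3$ after it, consistently with $\prec$. The order increases along both routes, as required.

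*Case (B).* Let $e_1,e_2$ be the two backward edges, with depot ends $k_1\prec k_2$. Let $h_1$ be the third non-dominant end at $v$, and let $h_2$ be the dominant end. Delete $v,e_1,e_2$, and attach $h_1,h_2$ to the depot in the positions of $k_1,k_2$. Apply the induction hypothesis.

For $j=1,2$, extend the route that starts or finishes at $h_j$ through $v$ along $e_j$. In the order, replace $h_j$ by $k_j$ and the new passage, in their order along that route. The passage through $h_1$ comes before the passage through $h_2$. It uses two non-dominant ends of a positive crossing, so it is the unloading passage.

This completes the induction. With the loads (4), the routes form a plan. □

**Theorem 4.2.** *Let $z$ be Eulerian, with depot degree $2K$. The following are equivalent:*

(i) *$z$ is feasible for (IP);*

(ii) *$H(z)$ has a plan;*

(iii) *$H(z)$ has a plan with at most $K(K-1)$ transfers.*

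*For integer $C$ and demands, a plan as in (iii) with integer loads can be found in time polynomial in the size of $H(z)$ and the data.*

**Proof.** Clearly (iii) implies (ii). A plan defines a $C/2$-bounded vector, so (ii) implies (i) by Lemma 2.1. If (i) holds, apply Lemma 2.1, Theorem 3.4, Theorem 4.1 and Lemma 3.1, in that order, to obtain (iii).

The construction uses one maximum flow computation and at most one cycle for each crossing removed. For integer data, the entries start in $C/2+\mathbb Z$, so the sum of any two is an integer. Each cycle visits a crossing at most once, so the sum of two ends at a crossing changes at rate $0$ or $\pm1$. The first tie therefore occurs at an integer $t$. The entries stay in $C/2+\mathbb Z$, and the loads (4) are integers in $[0,C]$. □

**Corollary 4.3.** *The optimal deadheading cost of the CARP with transfers equals the minimum of (IP) over even vectors.*

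**Proof.** If an even $z$ satisfies (2), the components of $H(z)$ that miss the depot contain no required edge. Deleting their edges preserves (2) and does not increase the cost. Now apply Theorem 4.2. □

The argument also covers the aggregated relaxation of split delivery routing.

**Corollary 4.4.** *Let $H$ be a connected undirected multigraph with even degrees, depot degree $2K$, and demands $q_v\ge0$ at the other nodes. Suppose that $\sum_{v\in S}q_v\le \frac C2|\delta^H(S)|$ for every $S$ excluding the depot. If deliveries may be split, then $K$ routes traversing each edge once can meet all demands with at most $K(K-1)$ transfers.*

**Proof.** As in Lemma 2.1, a flow on an Euler orientation gives entries in $[-C/2,C/2]$ that sum to zero on each edge and to $-q_v$ at each $v\neq1$. Raise negative entries at $v$ towards zero by a total of $q_v$. Regard each increase as a demand of the corresponding edge, to be delivered at that end. The vector is now $C/2$-bounded, and Section 3 and Theorem 4.1 apply. □

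## 5. The number of transfers

### 5.1. The bound $K(K-1)$ is attained

Fix $p\ge2$. For $i=1,\dots,p$, take a tree with $2i$ leaves and $2i-2$ nodes of degree three, and subdivide each edge once. Call the result $T_i$. Give each of its $8i-6$ edges the demand $C/(8i-6)$, so that its total demand is $C$.

For $i<p$, identify the leaves of $T_i$ bijectively with the nodes of degree three of $T_{i+1}$. Identify all leaves of $T_p$ with the depot. The resulting graph $G_p$ is simple, and all its edges are required. The depot has degree $2p$. Of the other nodes, $p(p-1)$ have degree four and the rest have degree two.

Let $S_i$ be the set of nodes that are internal to one of $T_1,\dots,T_i$. Then $D(S_i)=iC$, and $\delta(S_i)$ consists of the $2i$ edges at the leaves of $T_i$.

**Theorem 5.1.** *For every $K\ge2$, the vector $z=0$ is Eulerian and feasible for (IP) on $G_K$. Every plan for it makes transfers at $K(K-1)$ different nodes.*

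**Proof.** Let $h$ be the end at $v$ of an edge $e$ of $T_i$. Let $w(h)$ be the total demand of the branch of $T_i$ that leaves $v$ along $e$, including $e$. Put $x(h)=w(h)-C/2$. Then $-C/2<x(h)\le C/2$, and $x(h)=C/2$ at the leaves.

The two ends of $e$ satisfy $w(h)+w(h')=C+d_e$, which gives the edge equations. The branches at a node of $T_i$ have total demand $C$. The corresponding entries therefore sum to $0$ at a node of degree two, and to $-C/2$ at a node of degree three. In the second case, the leaf of $T_{i-1}$ identified with that node contributes $C/2$. Thus $x$ is $C/2$-bounded, and $z=0$ is feasible by Lemma 2.1.

No other vector is $C/2$-bounded. Indeed, (5) applied to $S_i$ forces the value $C/2$ at all $2i$ leaves of $T_i$. Equations (3) then determine the other entries of each tree, working inwards from its leaves.

At a node of degree four other than the depot, one entry equals $C/2$ and the others exceed $-C/2$. There is therefore no tie. A vehicle passing through without changing its load would produce one, so every such node has a transfer. □

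### 5.2. Vehicles with spare capacity

If a dominant end lies on an edge of small demand, its value is controlled by the crossing at the other end of that edge. We can then let it vary, and split off many more crossings for a small increase in capacity.

**Lemma 5.2.** *Let a network have total demand at most $KC$, $n\ge32K$ crossings, and a layered $U$-bounded vector. Put $\eta=8KC/n$. Then at least $n/32$ crossings can be split off so that the resulting network has a $(U+\eta)$-bounded vector.*

**Proof.** Since the vector is layered, no crossing has a loop. Call a crossing a *candidate* if its dominant end lies on an edge of demand at most $\eta$ leading to another crossing, its *partner*.

At most $n/8$ edges have demand above $\eta$, and they exclude at most $n/4$ crossings. Edges to the depot exclude at most $2K\le n/4$ more. So there are at least $n/2$ candidates.

Choose disjoint candidate–partner pairs greedily. Each pair eliminates at most eight candidates, since these must be among its two members and their neighbours. We obtain at least $n/16$ pairs.

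Call the candidate of a chosen pair *free* as long as neither member of the pair has been split off. Write $M_v$ for the largest absolute value of an entry at $v$. For a free $u$ with partner $v$, equation (3) gives

$$M_u\le M_v+\eta.\tag{6}$$

Suppose that $n'$ crossings remain, all untied, and that $f\ge K$ of them are free. Detach the depot ends and the dominant ends of all crossings that are not free, and delete the depot. The resulting graph has $2n'+K$ edges and $2n'+2K-f$ nodes, so it contains a cycle. Vary $x$ along this cycle as in Theorem 3.4.

Until a tie appears, all dominant ends stay the same, and so (6) remains valid. The depot entries are constant, and so is $M_v$ for every crossing that is not free. The partner in a chosen pair is never free, so it always satisfies $M_v\le U$. By (6), a crossing satisfies $M_u\le U+\eta$ while it is free, and $M_u$ is constant afterwards.

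Hence the vector stays $(U+\eta)$-bounded, and a tie must appear. Split off the tied crossings, and repeat while at least $K$ crossings are free. Each splitting destroys at most one pair, so at least $n/16-K\ge n/32$ splittings take place. □

**Theorem 5.3.** *Let $z$ be Eulerian and feasible for (IP), with depot degree $2K$, and let $0<\varepsilon\le1$. Then $H(z)$ has a plan with capacity $(1+\varepsilon)C$ and at most $512K/\varepsilon$ transfers.*

**Proof.** By (2), the total demand is at most $KC$. Start with a reduction that has a layered $C/2$-bounded vector. While more than $512K/\varepsilon$ crossings remain, apply Lemma 5.2 and then Theorem 3.4.

Let $n_1,\dots,n_r$ be the numbers of crossings at the start of these rounds. Then $n_{j+1}\le\frac{31}{32}n_j$ and $n_r>512K/\varepsilon$. The bound on the vector therefore increases in total by at most

$$\sum_{j=1}^r\frac{8KC}{n_j}\le\frac{256KC}{n_r}<\frac{\varepsilon C}{2}.$$

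Theorem 4.1 and Lemma 3.1 now give the plan. □

### 5.3. The effect of the Disjoint Paths inequalities

Let $\alpha(S)$ be the largest of zero and the right-hand sides of the constraints of (IP) for $S$. The inequalities DP1, DP2 and DP3 of [1], including their improved versions, all have the form

$$\sum_{i=0}^t z(\delta(S'_i))+\sum_{e\in E}a_ez_e\ \ge\ \sum_{i=0}^t\alpha(S'_i)+2,\tag{7}$$

where $t\ge0$, the sets $S'_i\subseteq V\setminus\{1\}$ are non-empty, and $a_e\ge0$. We show that imposing them does not change the order of the worst case.

**Theorem 5.4.** *For every $K\ge3$, there is an instance with an Eulerian $z$ of depot degree $2K$ that satisfies the constraints of (IP) and all inequalities DP1, DP2 and DP3, and has the following property. For every $\varepsilon\ge0$, each plan for $H(z)$ with capacity $(1+\varepsilon)C$ has at least*

$$\frac{K^2}{70+64\varepsilon K}-\frac K2$$

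*transfers.*

**Proof.** Let $p=K-1$ and start from $G_p$. Take a Hamiltonian cycle on its nodes that leaves the depot, visits $S_1,S_2\setminus S_1,\dots,S_p\setminus S_{p-1}$ in this order, and returns. Add its missing edges to the graph with zero demand, and let $z$ be its incidence vector.

The zero vector is feasible by Theorem 5.1, so $\alpha(S)=0$ for all $S$. Also $z(\delta(S))\ge2$ for every non-empty $S\subseteq V\setminus\{1\}$. Thus $z$ satisfies the constraints of (IP) and every inequality (7).

Consider a plan with $\tau$ transfers and capacity $2U=(1+\varepsilon)C$, and let $x$ be its vector. For $e\in\delta^H(S_i)$, define its *slack* in that cutset as $U-x(h_e)\ge0$, where $h_e$ is its end outside $S_i$. The cutset has $2i+2$ edges, so by (5) its slacks sum to $C(1+(i+1)\varepsilon)$. The sum over $i=1,\dots,p$ is at most $Cp(1+\varepsilon K)$.

Call the required edges of these cutsets *marked*. There are $J=pK$ of them. Each lies in exactly one of the cutsets and has demand at least $C/(8p)$. By (4), the slack of an edge traversed into $S_i$ is the unused capacity at its start. The slack of an edge traversed out of $S_i$ is the load at its finish.

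Cut the routes at all operations, obtaining $P=K+2\tau$ pieces, some possibly empty. Suppose that a piece services $j$ marked edges. Before the $r$th of these it has serviced $r-1$ of them, and afterwards it must still service $j-r$. In either direction of travel, that edge has slack at least $\min\{r-1,j-r\}\,C/(8p)$.

We have $\sum_{r=1}^j\min\{r-1,j-r\}\ge(j^2-2j)/4$. Summing over the pieces and applying the Cauchy–Schwarz inequality gives

$$\frac{C}{32p}\left(\frac{J^2}{P}-2J\right)\le Cp(1+\varepsilon K).$$

Therefore $K^2/P\le 2K/p+32(1+\varepsilon K)\le35+32\varepsilon K$. Substituting $P=K+2\tau$ proves the theorem. □

For $K\ge140$ and $0<\varepsilon\le1/128$, this lower bound is at least $K^2/(140+128\varepsilon K)$. Together with Theorems 4.2 and 5.3, it shows that in this range the worst-case number of transfers is

$$\Theta\big(\min\{K^2,\ K/\varepsilon\}\big),$$

whether or not the Disjoint Paths inequalities are imposed.

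## 6. Concluding remarks

With even degrees imposed, the relaxation of Belenguer and Benavent formulates the undirected CARP with transfers. Any inequality that cuts off one of its Eulerian solutions must therefore depend on transfers being forbidden. The worst case needs exactly $K(K-1)$ transfers, and any fixed percentage of spare capacity reduces this to a bounded average number per route.

The constants in Theorems 5.3 and 5.4 have not been optimized, and we have not measured how many transfers the benchmark instances need. Our plans may also require vehicles to wait for each other. We do not know whether the routes can always be chosen so that a single vehicle can run them one after another.
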